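# The Approximability of Distance Sum Metrics for k-Source Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider three spanning tree problems on a graph with nonnegative edge lengths and $k$ sources. The tree should minimize the total distance between sources and vertices ($k$-SPST), the largest total distance from a vertex to the sources ($k$-MVST), or the largest total distance from a source to the vertices ($k$-MSST). Let $\varepsilon>0$. Even with unit lengths, it is NP-hard to approximate $k$-MVST within $15/13-\varepsilon$ or $k$-SPST within $27/26-\varepsilon$ for any fixed $k\ge3$, and $k$-MSST within $11/9-\varepsilon$ for any fixed $k\ge2$. The first bound is tight for $k=3$: using a recent disjoint paths algorithm of Zhao and Xiao, we approximate 3-MVST within $15/13+\varepsilon$. For arbitrary $k$, we give $k$-MVST and $k$-MSST a 2-approximation, and an approximation scheme on metric graphs.

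## 1 Introduction

When several senders share one multicast tree, the tree cannot follow shortest paths for all of them. Connamacher and Proskurowski [3] completed the classification of six measures of the resulting delay. Three can be minimized in polynomial time. The other three are NP-hard with two sources and unit lengths, by Theorems 2.1 and 2.5 of [3] and an earlier result of Farley et al. [4]. This paper asks how well these three can be approximated.

**k-Source Spanning Tree Problems**

*Instance:* A connected graph $G=(V,E)$ with nonnegative rational lengths $l$, and a set $S\subseteq V$ of $k$ sources.

*Objective:* Find a spanning tree $T$ that minimizes

- $cost_1(T)=\sum_{s\in S}\sum_{v\in V}d_T(s,v)$ ($k$-SPST),
- $cost_2(T)=\max_{v\in V}\sum_{s\in S}d_T(s,v)$ ($k$-MVST), or
- $cost_3(T)=\max_{s\in S}\sum_{v\in V}d_T(s,v)$ ($k$-MSST).

| Problem | Earlier ratio | Ratio (this paper) | NP-hard below (this paper) |
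|---|---|---|---|
| 2-MVST | $1+\varepsilon$ [2] | | |
| 3-MVST | 3 [2] | $15/13+\varepsilon$ | $15/13$ |
| $k$-MVST, $k\ge4$ | 3 [2] | 2 | $15/13$ |
| 2-MSST | $2+\varepsilon$ [2] | 2 | $11/9$ |
| $k$-MSST, $k\ge3$ | 3 [2] | 2 | $11/9$ |
| metric $k$-MVST and $k$-MSST, $k\ge3$ | 3 [2] | $1+\varepsilon$ | |
| 2-SPST | $1+\varepsilon$ [9] | | |
| $k$-SPST, $k\ge3$ | 2 [10] | | $27/26$ |

Table 1: Approximation Ratios for Multi-source Spanning Trees

Table 1 compares our results with the best earlier ones that we know of. The closest work is by Chen, Wu and Tang [2]. Besides the entries shown, they gave a polynomial-time approximation scheme (PTAS) for 2-MSST on metric graphs. The problem $k$-SPST is a case of the sum-requirement communication tree problem, which has a 2-approximation [10] and a PTAS on metric graphs [7]. We know of no earlier result that excludes a PTAS for any of the three problems.

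The lower bounds are proved in Section 2. They strengthen the NP-completeness results of [3, 4] for every $k$ at which no PTAS was known. The algorithms are in Section 3. The one for 3-MVST uses the vital linkage theorem [8] and the algorithm in the preprint [12]. No other result in the table depends on these two.

We write $d_T$ and $d_G$ for distances in $T$ and $G$, and OPT for the optimal cost. A *point* is a vertex or a location on an edge. A *metric graph* is a complete graph whose lengths obey the triangle inequality. Running times are polynomial for each fixed $\varepsilon$.

## 2 The Intractable Ratios

All three reductions use one gadget, in which a path must be chosen so that it does not cut other vertices off from their best attachment. The gadget borrows the chain of 4-cycles from [3, 4]. A path that must leave a given set connected is also the source of hardness in van 't Hof, Paulusma and Woeginger [6].

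### 2.1 A Blocking Gadget

Call a 3-CNF formula *bad* if no assignment satisfies more than $9/10$ of its clauses. It is NP-hard to distinguish satisfiable formulas from bad ones [5].

**Lemma 2.1.** *Fix $0<\delta<1/10$ and a positive integer $\nu$. From a 3-CNF formula one can construct in polynomial time a graph $\Gamma$ with unit lengths, distinct vertices $e,a,b$, a nonempty set of other vertices called receivers, and a multiple $L\ge1/\delta$ of $\nu$, with the following properties.*

*(a) If the formula is satisfiable, $\Gamma$ has a spanning forest of two trees, each of diameter at most $\delta L$. One contains $e$ and $a$. The other contains $b$ and all receivers.*

*(b) If the formula is bad and $P$ is an $ea$-path in $\Gamma-b$ of length at most $L/\delta$, then at most a $\delta$ fraction of the receivers are connected to $b$ in $\Gamma-V(P)$.*

*Proof.* Let the formula have $n$ variables and $m$ clauses. Choose $j$ with $(9/10)^j\le\delta/2$, a multiple $t\ge(4j+2)/\delta$ of $\nu$, and an integer $N\ge2t/\delta^2$. A *wire* is a path of length $h$, where $h$ is fixed below.

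A *cell* contains a chain of $n$ 4-cycles. It has $n+1$ junction vertices, and the two literals of the $i$th variable are both adjacent to junctions $i$ and $i+1$. The cell also has a root, wired to every literal, and a vertex for each clause, wired to the literals of that clause.

A *block* is a complete $m$-ary tree of cells with $j$ levels. Each clause vertex above the last level is identified with the root of a child cell. The $m^j$ clause vertices of the last level are receivers.

Take $N$ blocks and identify their top roots into one vertex $b$. Join the chains of all cells end to end, block after block, into one chain from $e$ to $a$. Let $h$ be the length of an $ea$-path in this chain, and let $L=th$.

(a) Let $P$ follow the chain through the false literals of a satisfying assignment. It has length $h$. Each clause vertex reaches the root of its cell by two wires through a true literal. Thus every vertex of $\Gamma-V(P)$ is within $(2j+1)h$ of $b$ in that graph. Take $P$ and a shortest paths tree of $\Gamma-V(P)$ rooted at $b$.

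(b) The path $P$ uses at most $t/\delta\le\delta N/2$ wires. Consider a block in which it uses none. There $P$ contains every junction and one literal of every 4-cycle. The remaining literals of each cell therefore form an assignment.

A path from a receiver of this block to $b$ that avoids $P$ must climb through $j$ cells. In each it leaves a clause vertex through a literal off $P$, so that clause is satisfied by the cell's assignment. At most $(9m/10)^j\le\delta m^j/2$ receivers of the block have such a path. □

In each reduction, $G$ consists of $\Gamma$, a new $ab$-path of length $L$ called the *ring*, and some pendant paths and leaves. We measure distances in units of $L$. *Position* $x$ is the ring vertex at distance $x$ from $a$ along the ring. We choose $\nu$ to clear all denominators.

If the formula is satisfiable, the *intended tree* consists of the forest in (a), the ring and the pendant parts. Up to errors of $O(\delta)$ in distances, it has $e$ at position 0 and the receivers at position 1.

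**Lemma 2.2.** *If the formula is bad, every spanning tree $T$ of $G$ has one of the following types.*

1. *The vertex $e$ has distance more than $1/\delta$ from every ring vertex.*
2. *$T$ contains the ring, and $e$ and at least a $1-\delta$ fraction of the receivers reach the ring at position 0.*
3. *$T$ contains the ring, and $e$ reaches it at position 1.*
4. *$T$ omits exactly one ring edge. Its distances are at least those obtained by contracting $\Gamma$ to one vertex.*

*Proof.* Omitting two ring edges disconnects $G$. If $T$ contains the ring, then $T\cap\Gamma$ has two components, one containing $a$ and one containing $b$. If $e$ is in the second, $T$ has type 3. Otherwise apply Lemma 2.1(b) to the $ea$-path of $T$. □

For $k\ge3$ we put $p=\lfloor k/3\rfloor/k$, so that $1/5\le p\le1/3$.

### 2.2 k-Source Maximum Vertex Shortest Paths Spanning Tree (k-MVST)

**Theorem 2.3.** *For every fixed $k\ge3$ and $\varepsilon>0$, approximating $k$-MVST within $15/13-\varepsilon$ is NP-hard, even with unit lengths.*

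*Proof.* Put
$$\gamma=\frac{p(1-2p)}{2(1+p)},\qquad w=p+\gamma,\qquad u=\frac{1/2+\gamma}{1-p}.$$
Then $0<w<u<1$ and $(1-2p)w=3\gamma$. The sources are $pk$ leaves at $e$ and $(1-p)k$ leaves at position $u$. Attach a path of length $2\gamma$ to every receiver, and a path of length $3\gamma$ to position $w$. We compare average distances to the sources.

In the intended tree, position $x$ has average distance $px+(1-p)|x-u|+O(\delta)$. The main term is convex. Its values at $0,w,1$ are $\frac12+\gamma$, $\frac12-2\gamma$ and $\frac12-\gamma$. Hence every vertex, including those on the pendant paths, has average distance at most $\frac12+\gamma+O(\delta)$.

Suppose the formula is bad. We show that some vertex has average distance at least $\frac12+3\gamma$. This is clear for type 1.

- In type 2, or if the omitted edge lies after $u$, some receiver has average distance at least $(1-p)u=\frac12+\gamma$. Take the end of its pendant path.
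- If the omitted edge lies between $w$ and $u$, position $w$ has average distance at least $w+(1-p)(1-u)=\frac12$. Take the end of its pendant path.
- In type 3, or if the omitted edge lies before $w$, position $w$ has average distance at least $p(1-w)+(1-p)(u-w)=\frac12$. Again take the end of its pendant path.

As $\delta\to0$, the gap tends to $(1+6\gamma)/(1+2\gamma)$. This is at least $15/13$ when $\gamma\ge1/24$. That condition is equivalent to $(3p-1)(8p-1)\le0$, which holds. □

### 2.3 k-Source Maximum Source Shortest Paths Spanning Tree (k-MSST)

The next two metrics sum over all vertices, so we simulate vertex weights by leaves. Let $M$ be a multiple of 24 times the number of receivers. To *place weight* $\mu$ at a vertex is to attach $\mu M$ leaves to it. The weights will total 1. We take $M$ polynomially bounded and at least $1/\delta$ times the number of all other vertices, and we divide costs by $M$. Those other vertices then contribute $O(\delta)$ per source in the intended tree.

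**Theorem 2.4.** *For every fixed $k\ge2$ and $\varepsilon>0$, approximating $k$-MSST within $11/9-\varepsilon$ is NP-hard, even with unit lengths.*

*Proof.* Let $s_1$ and $s_2$ be positions $1/4$ and $3/4$. Any further sources are leaves at $s_1$. Place weight $1/3$ at $e$, weight $1/6$ evenly on the receivers, and weight $1/2$ at position $7/12$. In the intended tree, up to $O(\delta)$, the sums for $s_1$ and $s_2$ are
$$\tfrac13\cdot\tfrac14+\tfrac16\cdot\tfrac34+\tfrac12\cdot\tfrac13=\tfrac9{24},\qquad
\tfrac13\cdot\tfrac34+\tfrac16\cdot\tfrac14+\tfrac12\cdot\tfrac16=\tfrac9{24}.$$

Suppose the formula is bad. Type 1 costs more than 1. The other cases give these lower bounds.

- In type 2, or with the omitted edge after $3/4$, the sum for $s_2$ is at least $(\frac12-\delta)\frac34+\frac12\cdot\frac16\ge\frac{11}{24}-\delta$.
- With the omitted edge between $7/12$ and $3/4$, the sum for $s_2$ is at least $\frac12\cdot\frac14+\frac12\cdot\frac56=\frac{13}{24}$.
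- With the omitted edge between $1/4$ and $7/12$, the sum for $s_1$ is at least $\frac12\cdot\frac14+\frac12\cdot\frac23=\frac{11}{24}$.
- In type 3, or with the omitted edge before $1/4$, the sum for $s_1$ is at least $\frac13\cdot\frac34+\frac16\cdot\frac14+\frac12\cdot\frac13=\frac{11}{24}$.

The gap tends to $11/9$. □

### 2.4 k-Source Shortest Paths Spanning Tree (k-SPST)

**Theorem 2.5.** *For every fixed $k\ge3$ and $\varepsilon>0$, approximating $k$-SPST within $27/26-\varepsilon$ is NP-hard, even with unit lengths.*

*Proof.* Put
$$y=\frac{4p}{1+7p},\qquad x=1-\frac1{2(1+7p)},\qquad g=\frac{7p(1-p)}{8(1+7p)}.$$
The sources are $pk$ leaves at $e$ and $(1-p)k$ leaves at position $x$. Place weight $7/8$ at position $y$ and weight $1/8$ evenly on the receivers. Divide costs by $k$ as well.

The pairs of a source and a weight leaf fall into four classes. The class joining $e$ to the receivers has weight $p/8$. The other three join the ends of the arcs $[0,y]$, $[y,x]$ and $[x,1]$, where $\Gamma$ counts as both 0 and 1. Their weights are $7p/8$, $7(1-p)/8$ and $(1-p)/8$. In each of these three, the weight $\mu$ and the arc length $\lambda$ satisfy $\mu(1-2\lambda)=g$.

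Routing the three classes along their own arcs therefore costs $B=(1-p/8-3g)/2$. Routing one of them the other way round adds $g$.

The intended tree costs $B+p/8+O(\delta)$. Suppose the formula is bad. Type 1 costs more than 1. In the other types, each pair in the three classes is at least its arc length apart, and at least a $1-\delta$ fraction of one class goes the other way round. That class belongs to $[x,1]$ in type 2, to $[0,y]$ in type 3, and to the broken arc in type 4. The gap thus tends to
$$\frac{B+g}{B+p/8}=\frac{2+12p}{2+9p+7p^2}.$$
This is at least $27/26$ because $(3p-1)(63p-2)\le0$. □

A shortest paths tree is optimal when $k=1$. With the two-source schemes of [2, 9], we obtain a full classification.

**Corollary 2.6.** *Assume $\mathcal P\ne\mathcal{NP}$ and fix $k$. Then $k$-SPST and $k$-MVST have a PTAS if and only if $k\le2$, and $k$-MSST has a PTAS if and only if $k=1$.*

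## 3 The Tractable Ratios

Our main strategy is to guess a bounded number of vertices of a good tree, reconnect them, and attach the remaining vertices. It goes back to [9, 11]. In a metric graph, single edges do the reconnecting. In a general graph we need disjoint paths, each nearly as short as the path it replaces. We develop this tool first. It is used only in Section 3.3.

### 3.1 A Sufficient Set of Linkages

A *linkage* in a graph $H$ is a subgraph whose components are paths, with one-vertex paths allowed. Two linkages are *equivalent* if their paths join the same pairs. A *bundle* is a linkage with directed paths. Two bundles are *similar* if they have the same set of first vertices and the same set of last vertices, however these are paired. A linkage is *shortest* if no equivalent one is shorter. A bundle is *minimum* if no similar one is shorter. We write $|F|$ for the number of edges of $F$, and $F[X]$ for its subgraph induced by $X\cap V(F)$.

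We use two results.

**(VL)** (Robertson and Seymour [8]; see [1] for a computable bound.) For each $b$ there is $w(b)$ such that the following holds. If a spanning linkage with at most $b$ paths is equivalent to no other linkage, then the graph has treewidth at most $w(b)$.

**(MS)** (Zhao and Xiao [12, Theorem 1].) For fixed $b$, a polynomial-time algorithm finds a shortest linkage joining $b$ given pairs in an undirected graph, or reports that there is no linkage.

Result (MS) controls only the total length. To control individual lengths, we will cut a linkage apart using flow potentials.

**Lemma 3.1.** *Let $\beta$ be a minimum bundle in a graph with positive integer lengths $c$. One can compute in polynomial time closed intervals $J(v)$ with integer ends such that*

*(a) $J(u)$ and $J(v)$ are at distance at most $c(uv)$ for every edge $uv$;*

*(b) $J(v)$ is a single point if $v$ is not on $\beta$;*

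*(c) $\min J(v)-\max J(u)=c(uv)$ for every arc $uv$ of $\beta$.*

*Proof.* Split each vertex $v$ into an arc $v^-v^+$ of capacity 1 and cost 0. Replace each edge $uv$ by uncapacitated arcs $u^+v^-$ and $v^+u^-$ of cost $c(uv)$. Then $\beta$ is a minimum cost flow.

Optimal potentials satisfy $\pi(v^-)\le\pi(u^+)+c(uv)$, with equality on used arcs. They also satisfy $\pi(v^-)\le\pi(v^+)$ on $\beta$, and the reverse inequality off $\beta$. Off $\beta$, raise $\pi(v^+)$ to $\pi(v^-)$. Take $J(v)=[\pi(v^-),\pi(v^+)]$. □

Consider any intervals satisfying (a), and a bundle $\Phi$ in $H[X]$. Write $|J(v)|$ for the length of an interval. Telescoping along the paths gives
$$\sum_{v\text{ last}}\max J(v)-\sum_{v\text{ first}}\min J(v)-\sum_{v\in X}|J(v)|\ \le\sum_{\text{arcs }uv\text{ of }\Phi}\bigl(\min J(v)-\max J(u)\bigr)\ \le\ c(\Phi).\tag{1}$$
The left side is the same for similar bundles. The first inequality is an equality if every vertex of $X$ off $\Phi$ has a one-point interval.

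A bundle $\beta$ *pins* a subpath $\sigma$ of $\beta$ if, for every vertex set $X$, every bundle in $H[X]$ similar to $\beta[X]$ has length at least $c(\sigma[X])$. By (1), it suffices to find intervals satisfying (a) and (b) for which $\min J(v)-\max J(u)$ is nonnegative on the arcs of $\beta$ and equals $c(uv)$ on the arcs of $\sigma$.

The next lemma shows that most of a shortest linkage is pinned. The idea of applying (VL) to short connections between optimal paths comes from [12]. The pigeonhole argument on permutations is familiar from the theory of vital linkages [8].

**Lemma 3.2.** *For every $b$ there is $D$ with the following property. Let $Q$ be a shortest linkage with at most $b$ paths in a graph $H$ with positive integer lengths $c$, and let $\omega>0$. In any family of disjoint subpaths of $Q$ with lengths in $[\omega,2\omega]$, all but at most $D$ members are each pinned by a bundle in $Q$ with at most $D$ paths.*

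*Proof.* One-vertex paths of $Q$ can be deleted from $H$ and added to the pinning bundles afterwards, so assume there are none. Put
$$m=w(b)+2,\qquad R=6^m,\qquad B=2m+(m^2+2m)R+1.$$
Call a member *loose* if no bundle in $Q$ with at most $3m$ paths pins it. We bound the number of loose members. A path is *clean* if its only vertices on $Q$ are its two ends.

A *strip* of width $i$ and length $n$ has disjoint *objects* $O_1,\dots,O_i$. Each is either a directed subpath of $Q$, called a *track*, or a vertex of $Q$, called a *hub*. The object $O_1$ is a track, and every other object has an earlier track as its *parent*. The vertices of each track are divided into $n$ consecutive nonempty pieces, and the $t$th pieces form *layer* $t$. We require the following.

- Every piece of $O_1$ contains a loose member.
- For each $j>1$ and each $t$, a clean path of length at most $6^i\omega$, called a *rung*, joins the $t$th piece of the parent of $O_j$ to the $t$th piece of $O_j$. If $O_j$ is a hub, the rung ends at that hub.
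- Rungs of different layers share no inner vertex.

Many loose members give a long strip of width 1. The lemma therefore follows from Claims 2 and 3 below.

*Claim 1. Take $B$ consecutive layers in a strip of width at most $m$. No linkage $Q'$ equivalent to $Q$ has all of these properties:*

- *its edges outside $Q$ have total length at most $m^2R\omega$;*
- *it avoids the inner vertices of the rungs of these layers;*
- *the part of each track in these layers is either a subpath of $Q'$ or disjoint from $Q'$, and at least one such part is disjoint from $Q'$.*

Number the layers $1,\dots,B$. In the tree of parents, take a path of tracks $O_1=P_0,\dots,P_r$ such that only the part of $P_r$ is disjoint from $Q'$. For $j=r-1,\dots,0$, use the rungs between $P_j$ and $P_{j+1}$ in layers $r-j$ and $B+1-r+j$. They move the section of $Q'$ between them from $P_j$ to $P_{j+1}$, where it is vacant.

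The result is an equivalent linkage that omits $O_1$ in layers $m+1,\dots,B-m$. It omits length at least $(B-2m)\omega$ of $Q$ and uses length at most $(m^2+2m)R\omega$ outside $Q$. So it is shorter than $Q$, a contradiction.

*Claim 2. Strips of width $m$ have bounded length.*

In a long strip, choose $m(m-1)$ layers with more than $B$ other layers before, between and after them. Group them into $m$ consecutive *columns*. In each column select one rung for each of $O_2,\dots,O_m$, each from a different chosen layer. Add to $Q$ one edge for each selected rung.

In this graph, the parts of the tracks from the first to the last layer of a column induce a connected set. These $m$ sets are disjoint, and each meets every track and is adjacent to every hub. The unions of one such set with one object are connected and pairwise touch. Fewer than $m$ vertices cannot meet them all. They form a bramble of order at least $m$, so the treewidth is at least $m-1>w(b)$.

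By (VL) there is another equivalent linkage. It uses an added edge, so it omits a track edge at the parent end of that edge. In the next $B$ layers on that side, all track vertices have degree two and are not ends of $Q$. There this track is omitted, and every other track is wholly used or wholly omitted. Replacing added edges by their rungs now contradicts Claim 1.

*Claim 3. For $i<m$ and any $n$, a strip of width $i$ that is long enough in terms of $b$ and $n$ yields a strip of width $i+1$ and length $n$.*

The *body* of a layer consists of its pieces and the inner vertices of its rungs. Work in the graph obtained from $H$ by deleting the vertices of $Q$ that are on no track. Let $\rho(v)$ be the distance there from $v$ to the union of the bodies. A shortest paths forest rooted at this union divides the reachable vertices into disjoint *regions*, one per layer. Inside its region, $v$ is joined to a track vertex by a path of length at most $\rho(v)+6^i\omega$ that has no other vertex on $Q$.

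Divide the layers into $m!$ long consecutive groups. For some group, the parts of the tracks form a minimum bundle in the subgraph $H_0$ induced by its regions. Otherwise each group has a shorter similar bundle, which permutes the tracks. Two of the $m!+1$ partial products of these permutations agree. Substituting the bundles between them would give a shorter linkage equivalent to $Q$.

Discard the layers outside this group, and apply Lemma 3.1 in $H_0$. Consecutive intervals along $O_1$ are separated by gaps. Map each real number to the total length of gap lying below it, and let $I(v)$ be the image of $J(v)$. This map is monotone and does not increase distances. So the intervals $I$ satisfy (a) and (b), and $\max I(u)\le\min I(v)$ on every track arc $uv$. For $v$ on $O_1$, the interval $I(v)$ is the single point $x(v)$, the distance from the start of $O_1$.

Let $v\in O_1$ be in layer $t$, and let $u$ be on a track $O_j$ in layer $t'\ge t+j$. Then
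$$\min I(u)\ge x(v)+\bigl(t'-t-j(R+1)\bigr)\omega.$$
For $j=1$ this holds because every piece has length at least $\omega$. For $j>1$, apply induction to the parent end of the rung in layer $t'-1$. That rung lies in $H_0$, has length at most $R\omega$, has one-point intervals at its inner vertices, and meets $O_j$ before $u$. A symmetric bound holds for $t'\le t-j$. With $\alpha=m(R+1)+R+4$, we conclude:

(∗) If $u$ lies in the region of layer $t'$, $\rho(u)\le2\omega$, and $I(u)$ is within $2\omega$ of $x(v)$, then $|t'-t|\le\alpha$.

Let the loose member $\sigma$ in layer $t$ occupy $[x_0,x_0+s]$ on $O_1$. For $v\in H_0$, let $I'(v)$ be the image of $I(v)$ under
$$x\mapsto\min\{s,\max\{|x-x_0|,\rho(v)\}\}.$$
Give each hub the interval $[0,s]$, and every other vertex of $H$ the interval $\{s\}$.

Cut each track into at most three paths. The vertices with $\min I\ge x_0$ keep their direction. The vertex with $x_0$ in the interior of its interval, if there is one, stands alone. The remaining initial part is reversed. Together with the hubs, these paths form a bundle with at most $3m$ paths.

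The intervals $I'$ meet every condition for this bundle to pin $\sigma$, except perhaps (a). Since $\sigma$ is loose, (a) fails on some edge $uv$. It holds inside $H_0$, outside $H_0$, and at hubs. So we may take $u\in H_0$, with $v$ outside $H_0$ and not a hub, and $\max I'(u)+c(uv)<s$. Hence $\rho(u)+c(uv)<2\omega$, and (∗) puts $u$ in the region of a layer within $\alpha$ of $t$.

Extend $uv$ from $u$ to a track, inside the region of $u$. If $v$ is not on $Q$, then $\rho(v)<2\omega$ and $v$ lies in a discarded region, and we extend from $v$ in the same way. This gives a clean path of length at most $(2\cdot6^i+4)\omega\le6^{i+1}\omega$ from a track to a vertex of $Q$ outside the objects. Call it an *exit*. Its inner vertices lie in the region where it starts or in discarded regions.

Take exits for values of $t$ spaced $2\alpha+B+1$ apart. Deleting the objects splits $Q$ into at most $b+m$ paths. So many exits start on the same track and end on the same one of these paths. No two of them share an inner vertex. Otherwise a clean path of length at most $2R\omega$ would bypass $B$ layers of that track while avoiding their bodies, contrary to Claim 1.

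Among more than $n^3$ such exits, either $n$ have a common end, or by the Erdős–Szekeres theorem $n$ have distinct ends in monotone order. This gives a new hub or a new track, with these exits as its rungs. Merge consecutive layers so that each new layer contains the start of one exit, and keep in it the rungs of one old layer. This proves Claim 3 and the lemma. □

From now on $H$ has unit lengths. Define a family $\mathcal S_K(H)$ of vertex sets as follows. It contains $V(H)$ and all sets of at most $K$ vertices. For each similarity class of bundles with at most $K$ paths, compute a minimum bundle and its intervals by a fixed rule, and include all sets $\{v:\max J(v)<\lambda\}$. For fixed $K$, the family can be computed in polynomial time. An edge *leaves* a set if exactly one of its ends is in the set.

**Lemma 3.3.** *Let $\beta$ be a bundle with $a\le K$ paths, contained in a subgraph $U$ of maximum degree at most four. Let $\mu$ be the minimum length of a similar bundle, and let $\theta>0$. There is a chain in $\mathcal S_K(H)$ such that at most $4a+a/\theta$ edges of $U$ leave each member, and at least $\mu-\theta|U|$ edges of $\beta$ leave some member.*

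*Proof.* Assume $a>0$, and take the intervals for the class of $\beta$. For $\lambda\in\mathbb Z+\frac12$, let $n(\lambda)$ be the number of intervals containing $\lambda$, and let
$$e(\lambda)=\#\{v\text{ last}:\max J(v)>\lambda\}-\#\{v\text{ first}:\min J(v)>\lambda\}.$$
Equality holds throughout (1) for the minimum bundle. Hence $\mu=\sum_\lambda(e(\lambda)-n(\lambda))$.

An edge *jumps* $\lambda$ if the intervals of its ends lie on opposite sides of $\lambda$. By (a), an edge jumps at most one $\lambda$. At least $e(\lambda)$ paths of $\beta$ start with $\min J<\lambda$ and end with $\max J>\lambda$. So at least $e(\lambda)-n(\lambda)$ edges of $\beta$ jump $\lambda$.

Use the sets $\{v:\max J(v)<\lambda\}$ for which $e(\lambda)>n(\lambda)$ and at most $a/\theta$ edges of $U$ jump $\lambda$. The second condition excludes at most $\theta|U|/a$ values, each contributing at most $a$ to $\mu$. An edge leaving a chosen set either jumps $\lambda$ or meets one of the $n(\lambda)<a$ vertices whose intervals contain $\lambda$. □

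Fix a linkage $F$. A *$K$-refinement* of a partition of $V(H)$ replaces each part $X$ by the successive differences of a chain from $\emptyset$ to $X$ in $\mathcal S_K(H[X])$. At most $K$ edges of $F[X]$ may leave each member of the chain. An edge is *cut* if its ends lie in different parts.

**Lemma 3.4.** *For all positive integers $b,W$ there is $K$ with the following property. Suppose $F$ has at most $b$ paths and every equivalent linkage has at least $|F|/W$ edges. Then some sequence of at most $K$ $K$-refinements, starting from $\{V(H)\}$, cuts at least $|F|/(4W)$ edges of $F$.*

*Proof.* Give the edges of $F$ length $c=1$ and all other edges length $c=2W$. Let $Q$ be a shortest equivalent linkage for these lengths. Then $|F|/W\le|Q|\le c(Q)\le|F|$, and at most $|F|/(2W)$ edges of $Q$ are outside $F$. So it suffices to leave at most $|F|/(4W)$ edges of $Q$ uncut.

Take $D$ from Lemma 3.2 and put $N=8W(b+2D+1)$. If $|F|<N^2$, use a chain that adds the vertices of $F$ one at a time. Otherwise put $\omega=|F|/N\ge N$. Along each path of $Q$, repeatedly take a minimal subpath of $c$-length at least $\omega$ and then skip one edge. This gives at most $N$ disjoint subpaths with lengths in $[\omega,2\omega]$. At most $N+b\omega+2D\omega\le|F|/(8W)$ edges of $Q$ lie outside the pinned ones.

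Put $\zeta=1/(8WN)$ and $U=F\cup Q$. Suppose one of the subpaths is pinned by $\beta$ and has more than $\zeta|F|$ uncut edges. In every part $X$, apply Lemma 3.3 to $\beta[X]$ and $U[X]$ in $H[X]$, with $\theta=\zeta/(8W)$. Pinning and $c\le2W$ show that the values $\mu$ sum to at least $\zeta|F|/(2W)$. Since $|U|\le2|F|$, this refinement cuts at least $\zeta|F|/(4W)$ further edges of $Q$.

Thus there are at most $4W/\zeta$ such steps. By induction on the steps, a bounded number of edges of $U$ leave each part, so each $\beta[X]$ has boundedly many paths. One value of $K$ therefore serves throughout. At the end, at most $|F|/(8W)+N\zeta|F|=|F|/(4W)$ edges of $Q$ are uncut. □

**Theorem 3.5.** *Fix $q$ and $\varepsilon>0$. Given a graph with unit lengths and $q$ disjoint pairs of vertices, one can list in polynomial time linkages joining these pairs, with the following property. For every linkage $F^*$ joining the pairs, some listed $F'$ satisfies*
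$$\sum_i\max\{0,|F'_i|-|F^*_i|\}\le\varepsilon|F^*|,$$
*where the subscript $i$ denotes the path for the $i$th pair.*

*Proof.* Call the left side the *excess* of $F'$ over $F^*$. Put $W=\lceil2/\varepsilon\rceil$. Choose an equivalent $F$ minimizing $|F|$ plus $W$ times its excess over $F^*$. Then $|F|\le|F^*|$, and the excess is at most $\varepsilon|F^*|/2$.

Replacing $F[X]$ by an equivalent linkage $Q$ in $H[X]$ changes this objective by at most $(W+1)|Q|-|F[X]|$. So $|Q|\ge|F[X]|/(W+1)$ for every $X$. We may thus apply Lemma 3.4 repeatedly inside all parts. Each round cuts at least a $1/(4W+4)$ fraction of the uncut edges, and the number of paths per part stays bounded. Hence, for some $K$ computable from $q$ and $\varepsilon$, a sequence of $K$ $K$-refinements leaves at most $\varepsilon|F|/2$ edges of $F$ uncut. Trivial chains pad the sequence where needed.

The algorithm searches over refinements. It handles linkages with at most $q+2K^2$ paths, each path colored by an index $i\le q$. The *type* of such a linkage consists of its colored pairs of ends and its number of edges of each color. There are polynomially many types. A table keeps one linkage for each type found.

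The table $A_0(X)$ is filled by (MS) with a shortest linkage in $H[X]$ for each feasible set of colored pairs. One-vertex paths are handled by deleting their vertices first.

For $j>0$, fill tables $C(Y)$ for $Y\in\mathcal S_K(H[X])$ in order of size, starting with the empty linkage in $C(\emptyset)$. For each member $Y'\subsetneq Y$, combine an entry of $C(Y')$, an entry of $A_{j-1}(Y\setminus Y')$, and at most $K$ edges joining ends of equal color. Keep the result if it is a linkage of an allowed type. Set $A_j(X)=C(X)$. The recursion for $A_K(V(H))$ has constant depth and polynomial branching. List its entries that join the given pairs in their own colors.

Follow the refinements of $F$ upwards. For each part or chain member $Y$, the corresponding table has an entry with the colored pairs of $F[Y]$, whose excess over $F[Y]$, color by color, is at most the number of finally uncut edges of $F[Y]$. In a final part this holds because the stored linkage is shortest. It is preserved under combination, since the result's type depends only on the two types and the joining edges. So some listed linkage has excess at most $\varepsilon|F|/2$ over $F$, and hence at most $\varepsilon|F^*|$ over $F^*$. □

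### 3.2 k-MVST and k-MSST with Any Number of Sources

After scaling, both problems ask to minimize $\max_{v\in B}f_T(v)$, where $f_T(v)$ is the average of $d_T(s,v)$ over $s\in A$. Here $(A,B)$ is $(S,V)$ or $(V,S)$. In this subsection OPT is the scaled optimum and $T^*$ is an optimal tree.

**Theorem 3.6.** *$k$-MVST and $k$-MSST can be approximated within 2 in polynomial time, even when $k$ is part of the input.*

*Proof.* For a point $\chi$, put
$$U(\chi)=\max_{v\in B}d_G(\chi,v)+\frac1{|A|}\sum_{s\in A}d_G(\chi,s).$$
A shortest paths tree from $\chi$, with any dangling part of an edge removed, costs at most $U(\chi)$. On each edge $U$ is piecewise linear with polynomially many pieces, so we can minimize it.

Let $u,w\in B$ be farthest apart in $T^*$, at distance $2r$. As in [3], let $\chi$ be the midpoint of their path. All of $B$ is within $r$ of $\chi$, and $2r\le f_{T^*}(u)+f_{T^*}(w)\le2\,\mathrm{OPT}$. Since $f_{T^*}$ is convex along the path, $f_{T^*}(\chi)\le\mathrm{OPT}$. Hence $U(\chi)\le2\,\mathrm{OPT}$. □

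This also solves instances with $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$ from now on.

**Observation 3.7.** *Let $\eta>0$. A tree of total length $\ell$ with at most $\lambda\ge1$ leaves has a set of $O(\lambda+\ell/\eta)$ vertices, called portals, that includes all vertices of degree other than two and cuts the tree into paths, each of which is a single edge or has length at most $\eta$.*

To see this, cut each maximal unbranched path greedily. Any two consecutive pieces have total length more than $\eta$. Every vertex is within $\eta$ of a portal, and adding portals preserves these properties.

The next proof adapts the core and the assignment step of Wu et al. [11].

**Theorem 3.8.** *On metric graphs, $k$-MVST and $k$-MSST have a PTAS, even when $k$ is part of the input.*

*Proof.* Let $0<\varepsilon\le1/2$. Take a tree $Z$ on a set of portals, and join each other vertex $v$ by an edge to a portal $\pi(v)$. For a portal put $\pi(v)=v$ and $l(v,v)=0$. The resulting tree has $f_T(v)\le U_1(v)+U_2$, where
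$$U_1(v)=l(v,\pi(v))+\frac1{|A|}\sum_{s\in A}d_Z(\pi(s),\pi(v)),\qquad U_2=\frac1{|A|}\sum_{s\in A}l(s,\pi(s)).$$

We first show that $O(1/\varepsilon^2)$ portals suffice. Root $T^*$ at a vertex $r\in B$. Let $Y$ consist of the vertices whose subtrees contain at least an $\varepsilon$ fraction of $A$. It is a tree with $O(1/\varepsilon)$ leaves and length at most $f_{T^*}(r)/\varepsilon\le\mathrm{OPT}/\varepsilon$. Choose portals on $Y$ with $\eta=\varepsilon\,\mathrm{OPT}$. Form $Z$ by replacing each path between consecutive portals by an edge.

Let $y(v)$ be the first vertex of $Y$ on the path from $v$ to $r$, and put $h(v)=d_{T^*}(v,y(v))$. Let $\pi(v)$ be a portal within $\eta$ of $y(v)$ along $Y$. The contribution of $s$ to the average $U_1(v)+U_2$ is at most
$$h(v)+d_{T^*}(y(v),y(s))+h(s)+4\eta.$$
This equals $d_{T^*}(s,v)+4\eta$ unless $s$ and $v$ lie in one component of $T^*-Y$. The exception affects less than an $\varepsilon$ fraction of $A$ and adds at most $2h(v)$. For $v\in B$ we have $(1-\varepsilon)h(v)\le\mathrm{OPT}$. Thus $U_1(v)+U_2\le(1+8\varepsilon)\mathrm{OPT}$.

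The algorithm enumerates $Z$ and the number of members of $A$ assigned to each portal. Then $U_1(v)$ depends only on $v$ and $\pi(v)$. So we can also enumerate the value of $\max_{v\in B}U_1(v)$, which restricts the portals allowed for each $v\in B$. Minimizing $U_2$ under these restrictions and counts is a transportation problem. The best tree found costs at most $(1+8\varepsilon)\mathrm{OPT}$. □

### 3.3 3-Source Maximum Vertex Shortest Paths Spanning Tree (3-MVST)

Fix $0<\varepsilon<1$. We first make the lengths positive, polynomially bounded integers. Let $C$ be the cost obtained from Theorem 3.6, and delete the edges longer than $C$. Replace each remaining length by the next strictly larger multiple of $\varepsilon C/|V|$, and rescale. This loses a factor of at most $1+6\varepsilon$. OPT now refers to the new lengths.

For a tree $Z$ containing the sources, put $f_Z(v)=\sum_{s\in S}d_Z(s,v)$. Let $T^*$ be optimal and write $f^*=f_{T^*}$. The paths of $T^*$ between sources form a tree $Y$. It consists of three *legs*, possibly trivial, from a center $o$ to the sources. If $\Lambda$ is the length of $Y$ and $x(u)=d_Y(o,u)$, then $f^*(u)=\Lambda+x(u)$ on $Y$. Define
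$$\psi(v)=\min_{u\in Y}\bigl(f^*(u)+3d_G(u,v)\bigr).$$
This is what $v$ would pay if no leg could block its way. We have $\psi\le f^*\le\mathrm{OPT}$ and $|\psi(u)-\psi(v)|\le3d_G(u,v)$.

The *completion* of $Z$ is the spanning tree $T\supseteq Z$ grown by Dijkstra's algorithm from the fixed initial values $f_Z(z)/3$. In it, $f_T(v)$ is the minimum of $f_Z(z)+3l(P)$ over all paths $P$ from $v$ that meet $Z$ only in their last vertex $z$.

**Observation 3.9.** *If $f_Z\le\psi+\gamma$ on $Z$, then for all $u,v$ the completion satisfies*
$$f_T(v)\le\max\{\psi(u)+\gamma,\ f_T(u)\}+3d_G(u,v).$$

*Proof.* Follow a shortest path from $v$ to $u$. If it first meets $Z$ at $z$, then $f_T(v)\le\psi(z)+\gamma+3d_G(z,v)\le\psi(u)+\gamma+3d_G(u,v)$. If it misses $Z$, continue along the path of $T$ from $u$ to $Z$. □

**Lemma 3.10.** *Some spanning tree $T$ satisfies $f_T(v)\le\psi(v)+\frac2{13}\mathrm{OPT}$ for all $v$.*

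*Proof.* Put $\gamma=\frac2{13}\mathrm{OPT}$. By Observation 3.9, it suffices to find $Z$ with $f_Z\le\psi+\gamma$ on $Z$, whose completion has $f_T\le f^*+\gamma$ on $Y$. Let $\Delta$ be the maximum of $f^*-\psi$ on $Y$, attained at $y$. If $\Delta\le\gamma$, take $Z=Y$. Assume $\Delta>\gamma$.

Choose $p\in Y$ attaining $\psi(y)$, and a shortest $py$-path $P$ in $G$. Let $d$ be its length, and let $t(z)$ be the distance from $p$ along it. Put $a=x(y)$ and $b=x(p)$, so that
$$a=b+3d+\Delta.$$
On $P$ we have $\psi(z)=\Lambda+b+3t(z)$. Hence
$$b+3t(z)\le x(z)\le b+3t(z)+\Delta\le a\qquad(z\in P\cap Y).\tag{2}$$
In particular, $y$ is the last vertex of its leg on $P$, and the $op$-path of $Y$ meets $P$ only in $p$.

Let $j\in\{0,1,2\}$ be the number of legs that miss $P$. Let $Z$ be the union of $P$, the $op$-path of $Y$, the legs that miss $P$, and the tail of each other leg from its last vertex on $P$. This is a tree containing the sources.

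*Vertices of $Z$.* Let $z\in P$ and $t=t(z)$. Consider a source whose leg has length $\ell$. Its distance in $Z$ from $z$ is $\ell+d-t-a$ if the leg contains $y$, and $\ell+t+b$ if the leg misses $P$. Otherwise it is at most $\ell+t-b$, by (2). Therefore
$$f_Z(z)\le\Lambda+d+t-a+2(j-1)b\le\psi(z)-\Delta.\tag{3}$$
From $p$ towards $o$, the function $f_Z$ has slope $3-2j$. So
$$f_Z(o)\le\Lambda+d-a+b\le f^*(o)-\Delta.\tag{4}$$
Both $f_Z$ and $f^*$ are affine on the $op$-path. Both have slope 1 along the retained legs and tails. Thus $f_Z\le f^*-\Delta\le\psi$ on all these parts, and $f_Z\le\psi$ throughout $Z$.

*Vertices of $Y$ outside $Z$.* Such a vertex $u$ lies between consecutive vertices $z,z'$ of $Z$ on its leg, with $z$ nearer to $o$. Here $z'\in P$ and $z\in P\cup\{o\}$. The vertex $u$ can attach along the leg in either direction. Averaging these choices with weights $2/3$ and $1/3$ gives
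$$f_T(u)-f^*(u)\le\tfrac23\bigl(f_Z(z)-\Lambda-3x(z)\bigr)+\tfrac13\bigl(f_Z(z')-\Lambda+3x(z')\bigr).$$
By (2)–(4), the first bracket is at most $d-a-b$ if $z\in P$, and at most $d-a+b$ if $z=o$. The second is at most $2d+2a+2(j-1)b$. If $j=2$, then $p$ and $u$ both lie on the leg of $y$, so $z\in P$.

Put $b'=0$ if $j=2$, and $b'=b$ otherwise. In every case
$$f_T(u)-f^*(u)\le\lambda:=(4d+2b')/3.$$
If $j\le1$, a second leg meets $P$, and by (2) it has length at least $b$. So $\Lambda\ge a+b'$ in every case, and $\mathrm{OPT}\ge f^*(y)\ge2a+b'$. Since $\Delta\le a-b'-3d$,
$$9\lambda+4\Delta\le4a+2b'\le2\,\mathrm{OPT}=13\gamma.$$
As $\Delta>\gamma$, we get $\lambda<\gamma$. □

**Theorem 3.11.** *For every fixed $\varepsilon>0$, 3-MVST can be approximated within $15/13+\varepsilon$ in polynomial time.*

*Proof.* Put $\eta=\varepsilon\,\mathrm{OPT}$ and $\gamma=\frac2{13}\mathrm{OPT}$. Since $\Lambda\le\mathrm{OPT}$, Observation 3.7 gives a set $\Pi\supseteq S$ of $O(1/\varepsilon)$ portals on $Y$. Let $T'$ be the tree of Lemma 3.10, and let $Y'$ be its smallest subtree containing $\Pi$. As $f_{T'}\le2\,\mathrm{OPT}$, the length of $Y'$ is at most $2|\Pi|\,\mathrm{OPT}$. Choose a set $\Pi'\supseteq\Pi$ of $O(1/\varepsilon^2)$ portals on $Y'$, with the same $\eta$.

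The algorithm enumerates $\Pi'$, the tree formed by consecutive portals, and which of its links are single edges. It keeps those edges. To route the other links, it deletes the portals from $G$ and gives each link private copies of its two ends, with the same edges to the remaining vertices. It subdivides all edges into unit edges and applies Theorem 3.5 with accuracy $\varepsilon/(2|\Pi'|)$. Each listed linkage gives a subtree $Z$ of $G$. The algorithm returns the best completion of any such $Z$.

For the correct guess, some $Z$ has links whose total excess over those of $Y'$ is at most $\eta$. Each portal $q$ then has $f_Z(q)\le f_{T'}(q)+3\eta\le\psi(q)+\gamma+3\eta$. Every other vertex of $Z$ is within $2\eta$ of a portal along $Z$. Hence
$$f_Z\le\psi+\gamma+15\eta\quad\text{on }Z.$$

For any vertex $v$, take $u\in Y$ attaining $\psi(v)$, and a portal $q\in\Pi$ within $\eta$ of $u$. Then $\psi(q)+3d_G(q,v)\le\psi(v)+6\eta$. Since $q\in Z$, Observation 3.9 gives
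$$f_T(v)\le\psi(v)+\gamma+21\eta\le\bigl(\tfrac{15}{13}+21\varepsilon\bigr)\mathrm{OPT}.$$
Accounting for the rounding and rescaling $\varepsilon$ finishes the proof. □

Theorems 2.3 and 3.11 together give the exact threshold.

**Corollary 3.12.** *If $\mathcal P\ne\mathcal{NP}$, the infimum of the ratios attainable for 3-MVST in polynomial time is $15/13$, both for unit lengths and for nonnegative rational lengths.*

## 4 Conclusion

For each of the three NP-hard metrics, the values of $k$ that admit a PTAS are now known, assuming $\mathcal P\ne\mathcal{NP}$. The obstruction is that one branch of a tree can block another. It disappears on metric graphs, where all three problems have a PTAS by Theorem 3.8 and [7].

Among the problems with no PTAS, our upper and lower bounds meet only for 3-MVST. The thresholds remain open for $k$-MVST with $k\ge4$, $k$-MSST with $k\ge2$, and $k$-SPST with $k\ge3$. The exponent in Theorem 3.11 grows extremely fast with $1/\varepsilon$, so a practical algorithm with a ratio near $15/13$ would also be of interest.
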